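\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf A One-Cell Proof for the Normal Test of Independence via Generalized Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang (2022) test independence in a contingency table by splitting a generalized mutual information into two parts. Their main result is that, under independence and with non-uniform marginals, the plug-in estimator of the first part is asymptotically normal with positive variance. This article gives a short and complete proof. By scale invariance, the estimator is a sample mean up to a negligible error. Its variance is positive because of a single cell, the most probable one, where the partial derivative is a sum of two terms of the same sign. The asymptotic level and the consistency of the test follow in a few lines. One corollary in the original article is corrected: the combined test statistic has a half-normal limit rather than a normal one, which leaves the two-sided test valid.
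\end{abstract}

\section{Introduction and Summary}

Let $(X,Y)$ take values in a finite alphabet $\{1,\dots,I\}\times\{1,\dots,J\}$, with distribution $\bp=\{p_{i,j}\}$ and marginals $\bx=\{x_i\}$ and $\by=\{y_j\}$. Rows and columns of probability zero are never observed and are deleted, so that every $x_i$ and $y_j$ is positive. Let $\hat{\bp}$ be the table of relative frequencies in an iid sample $(X_1,Y_1),\dots,(X_n,Y_n)$. The problem is to test $H_0:X\perp Y$ against $H_a:X\not\perp Y$.

Pearson's statistic and the likelihood ratio statistic of \citet{wilks} have a chi-squared limit that depends on $I$ and $J$. \citet{zz} propose a test whose critical value depends on neither. It rests on their Proposition 1, which says that under $H_0$ a certain entropy difference $\hat T_A$ satisfies $\sqrt n\,\hat T_A\dto N(0,\sigma^2)$ with $\sigma^2>0$.

Their proof, the only earlier one known to the present author, eliminates the coordinate $p_{I,J}$, writes the remaining $IJ-1$ partial derivatives in three separate cases, and applies the multivariate delta method. The variance appears as a quadratic form $\nabla^\tau\Sigma\nabla$ in the gradient $\nabla$, where $\Sigma$ is the multinomial covariance matrix. The proof ends there, without showing that this form is positive. Positivity is the essential point, since for Shannon's mutual information the same form is zero. (All references to that article are to its arXiv version of July 2022.)

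The proof given here has two steps.
\begin{enumerate}
\item No coordinate is eliminated. The statistic is unchanged when the table is multiplied by a constant, so its linear term is an average of centered iid variables. Normality then follows from the univariate central limit theorem, without evaluating any derivative or covariance.
\item The variance is a sum of nonnegative terms, one for each cell. It is therefore enough to evaluate one partial derivative. At the most probable cell its sign can be read off.
\end{enumerate}
The first step is a classical form of the delta method, going back to the variance formula of \citet{fisher} for functions of frequencies and to the expansions of \citet{mises}. The second uses the derivative of the entropy of an escort distribution, which \citet{zs} computed for integer orders with one coordinate eliminated, and which is rederived below. The contribution of this article is the reduction to one cell and the determination of the sign there.

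Section 2 defines the statistics and states the results. Section 3 works out an example, and Section 4 contains remarks. The proofs are in the Appendix.

\section{Toward a Short Proof of Normality}

The entropy of \citet{shannon} is $H(\bq)=-\sum_k q_k\ln q_k$, with $0\ln0=0$. For a table $\bq$, write $\bq_X$ and $\bq_Y$ for its row sums and column sums. The mutual information of a joint distribution $\bq$ is $\MI(\bq)=H(\bq_X)+H(\bq_Y)-H(\bq)$.

Fix $\lambda>0$. For any nonzero vector or table $\br$ with nonnegative entries, not necessarily summing to one, put
\[
r_k^*=\frac{r_k^\lambda}{\sum_l r_l^\lambda},\qquad h(\br)=H(\br^*).
\]
Here $\br^*$ is the power escort distribution of \citet{beck}. The generalized mutual information $M$ of \citet{zhang}, and the two parts into which \citet{zz} split it, are
\begin{equation}\label{def}
M(\br)=\MI(\br^*),\qquad T_A(\br)=h(\br_X)+h(\br_Y)-h(\br),\qquad T_B=M-T_A .
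\end{equation}
These functions are continuous, are smooth in the positive entries of $\br$, and are unchanged when $\br$ is multiplied by a positive constant. For each cell with $p_{i,j}>0$ define
\begin{equation}\label{var}
g_{i,j}=\frac{\partial T_A}{\partial r_{i,j}}(\bp),\qquad\text{and let}\qquad
\sigma^2=\sigma^2(\bp)=\sum_{p_{i,j}>0}p_{i,j}\,g_{i,j}^2 .
\end{equation}
A hat denotes evaluation at $\hat\bp$, as in $\hat M$, $\hat T_A$, $\hat T_B$ and $\hat\sigma$. The main result is Proposition 1 of \citet{zz}.

\begin{prop}\label{prop1}
Let $\lambda\in(0,1)\cup(1,\infty)$. If $H_0$ holds and neither $\bx$ nor $\by$ is uniform, then $\sqrt n\,\hat T_A\dto N(0,\sigma^2)$ as $n\to\infty$, and $\sigma^2>0$.
\end{prop}

To pass from Proposition \ref{prop1} to a test, one more fact is needed. It is essentially due to \citet{zhang} and is reproved in the Appendix. It plays no part in the proof of Proposition \ref{prop1}.

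\begin{lemma}\label{lemma1}
If a joint distribution $\bq$ is the product of its marginals, then $M(\bq)=T_A(\bq)=T_B(\bq)=0$. Otherwise $M(\bq)>0$.
\end{lemma}

Let $Z_A=\sqrt n\,\hat T_A/\hat\sigma$ and $Z_B=\sqrt n\,\hat T_B/\hat\sigma$. Let $Z_{AB}$ equal $Z_A$ if $|Z_A|\ge|Z_B|$, and $Z_B$ otherwise. For $\alpha\in(0,1)$, let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. The test of \citet{zz} rejects $H_0$ when $|Z_{AB}|>z_{\alpha/2}$, that is, when
\begin{equation}\label{test}
\sqrt n\,\max(|\hat T_A|,|\hat T_B|)>z_{\alpha/2}\,\hat\sigma .
\end{equation}

\begin{prop}\label{prop2}
With the hypotheses of Proposition \ref{prop1}, and $N$ a standard normal variable,
\[
Z_A\dto N,\qquad Z_B\dto N,\qquad Z_{AB}\dto|N| .
\]
In particular, the probability of (\ref{test}) tends to $\alpha$.
\end{prop}

The first two limits are Parts 1 and 2 of Proposition 2 in \citet{zz}. Part 3 there asserts that $Z_{AB}\dto N$. That assertion is false, because $Z_{AB}$ is never negative, and the third limit above replaces it.

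\begin{prop}\label{prop3}
Under $H_a$, the probability of (\ref{test}) tends to $1$.
\end{prop}

This is Proposition 3 of \citet{zz}, without its assumption that the marginals are non-uniform.

\section{An Example}

Take the first null distribution simulated in \citet{zz}, where $\lambda=2$, $I=J=11$ and $\bx=\by=\{1/2,1/20,\dots,1/20\}$. Then $\bx^*=\{10/11,1/110,\dots,1/110\}$. Put $\varepsilon_1=1$ and $\varepsilon_i=-1$ for $i\ge2$. The quantities in (\ref{ua}) below satisfy
\[
u_i-1=\frac{9}{11}\,\varepsilon_i,\qquad u_ia_i=\frac{20\ln100}{121}\,\varepsilon_i ,
\]
and (\ref{cell}) gives
\[
g_{i,j}=\frac{720\ln100}{1331}\,\varepsilon_i\varepsilon_j,\qquad
\sigma=\frac{720\ln100}{1331}\approx2.49 .
\]
A variance originally expressed as a quadratic form in $120$ variables is thus found by hand.

\section{Remarks}

The variance (\ref{var}) is the one in \citet{zz}. When $p_{I,J}$ is eliminated, the gradient $\nabla$ of $T_A$ has entries $g_{i,j}-g_{I,J}$. Hence $\nabla^\tau\Sigma\nabla$ is the variance of $g_{X,Y}-g_{I,J}$. This equals (\ref{var}), because $g_{X,Y}$ has mean zero by scale invariance, whether or not $H_0$ holds. For a table with empty cells, only the occupied cells serve as coordinates. Here $\nabla$ is the true gradient, as in the original definition. The expanded formulas printed in that article contain some extraneous factors $x_i^{\lambda-1}$ and $y_j^{\lambda-1}$. Under $H_0$ they agree with $g_{i,j}-g_{I,J}$ once those factors are replaced by $1$.

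The conditions on $\lambda$ and on the marginals in Proposition \ref{prop1} are necessary. If $\lambda=1$, then $u_i=v_j=1$ in (\ref{cell}). If $\bx$ is uniform, then $u_i=1$ and $a_i=0$, and similarly for $\by$. In each case every $g_{i,j}$ vanishes. This also shows why uniformity must be judged after deleting letters of probability zero: the marginal $\{1/2,1/2,0\}$ gives $\sigma=0$.

The ratios $Z_A$ and $Z_B$ are undefined when $\hat\sigma=0$, although (\ref{test}) still makes sense. The treatment of this event does not affect the results, because its probability tends to zero. In Proposition \ref{prop2} this follows from $\sigma>0$. Under $H_a$ it is verified at the end of the Appendix.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop1}]
Under $H_0$ every cell is positive and $p_{i,j}^*=x_i^*y_j^*$. Hence $h(\bp)=h(\bx)+h(\by)$, that is, $T_A(\bp)=0$.

\emph{Normality.} Differentiating $T_A(t\bp)=T_A(\bp)$ at $t=1$ gives $\sum p_{i,j}g_{i,j}=0$. Since $T_A$ is smooth near $\bp$ and $\E\|\hat\bp-\bp\|^2\le1/n$, Taylor's formula yields
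\[
\hat T_A=\sum_{i,j}g_{i,j}(\hat p_{i,j}-p_{i,j})+O_p(1/n)=\frac1n\sum_{k=1}^n g_{X_k,Y_k}+O_p(1/n).
\]
The variables $g_{X_k,Y_k}$ are iid with mean $0$ and variance $\sigma^2$, so the central limit theorem gives $\sqrt n\,\hat T_A\dto N(0,\sigma^2)$.

\emph{Positivity.} The derivatives $\partial r_l^*/\partial r_k=\lambda(r_k^*/r_k)(1_{[l=k]}-r_l^*)$ sum to zero over $l$, so
\[
\frac{\partial h}{\partial r_k}=-\sum_l\frac{\partial r_l^*}{\partial r_k}\ln r_l^*
=-\lambda\,\frac{r_k^*}{r_k}\,\bigl(\ln r_k^*+h(\br)\bigr).
\]
Apply this to the three terms of $T_A$ in (\ref{def}). With
\begin{equation}\label{ua}
u_i=\frac{x_i^*}{x_i},\qquad a_i=\ln x_i^*+h(\bx),\qquad
v_j=\frac{y_j^*}{y_j},\qquad b_j=\ln y_j^*+h(\by),
\end{equation}
the result is
\begin{equation}\label{cell}
g_{i,j}/\lambda=u_iv_j(a_i+b_j)-u_ia_i-v_jb_j=u_ia_i(v_j-1)+v_jb_j(u_i-1).
\end{equation}
Label the letters so that $x_1=\max_i x_i$ and $y_1=\max_j y_j$, and write
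\[
a_1=\sum_i x_i^*\ln\frac{x_1^*}{x_i^*},\qquad
\frac1{u_1}=\sum_i x_i\Bigl(\frac{x_i}{x_1}\Bigr)^{\lambda-1}.
\]
Every $x_i$ is at most $x_1$, and some $x_i$ is smaller because $\bx$ is not uniform. Hence $a_1>0$, while $u_1>1$ if $\lambda>1$ and $u_1<1$ if $\lambda<1$. The same holds for $b_1$ and $v_1$. At the cell $(1,1)$, both terms on the right of (\ref{cell}) therefore have the sign of $\lambda-1$. Thus $\sigma^2\ge p_{1,1}\,g_{1,1}^2>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma1}]
Raising all entries of a table to the power $\lambda$ or $1/\lambda$, and rescaling, preserves the product form $\{c_id_j\}$. So $\bq^*$ is a product distribution exactly when $\bq$ is. Mutual information is zero at product distributions and positive at all others \citep[Section 2.6]{cover}, which proves both claims about $M$. If $\bq$ is a product, then $\bq^*$ is the product of $(\bq_X)^*$ and $(\bq_Y)^*$. Hence $T_A(\bq)=0$, and so $T_B(\bq)=0$.
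\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
By continuity, $\hat\sigma\to\sigma>0$ in probability, so $Z_A\dto N$ by Proposition \ref{prop1} and Slutsky's theorem. The function $M$ is smooth near $\bp$ and, by Lemma \ref{lemma1}, attains its minimum value $0$ there. Its gradient at $\bp$ therefore vanishes, and $\hat M=O_p(1/n)$. It follows that
\[
Z_B=-Z_A+\sqrt n\,\hat M/\hat\sigma=-Z_A+o_p(1)\dto N .
\]
When $\hat\sigma>0$, Lemma \ref{lemma1} applied to $\hat\bp$ shows that either $Z_A=Z_B=0$ or $Z_A+Z_B>0$. In both cases a member of the pair with the largest absolute value is nonnegative. Hence $Z_{AB}=\max(|Z_A|,|Z_B|)=|Z_A|+o_p(1)\dto|N|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Almost surely $\hat\bp\to\bp$, and the two tables eventually have the same support. So $\hat\sigma\to\sigma<\infty$ and, by Lemma \ref{lemma1}, $\hat M\to M(\bp)>0$. The left side of (\ref{test}) is at least $\sqrt n\,\hat M/2$, which tends to infinity, while the right side stays bounded.
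\end{proof}

\begin{proof}[Proof of the last remark in Section 4]
Assume $H_a$, and let $\Delta$ be the open simplex of distributions with the same support as $\bp$. That support lies in no single row or column, so it contains two cells that share neither a row nor a column. The function $T_A$ equals $\ln2$ at the uniform distribution on these two cells, and $0$ at the point mass on either one. These distributions lie in the closure of $\Delta$, so $T_A$ is not constant on $\Delta$. Hence the real-analytic function $\sigma^2(\cdot)$ is not identically zero on $\Delta$.

Let $Q$, of degree $d\ge0$, be the first nonzero homogeneous term of its Taylor series at $\bp$. Then $n^{d/2}\hat\sigma^2\dto Q(G)$, where $G$ is the normal limit of $\sqrt n(\hat\bp-\bp)$. Since $G$ has a density on the tangent space of $\Delta$, $Q(G)\ne0$ almost surely. Therefore $\Prob(\hat\sigma=0)\to0$.
\end{proof}

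\end{document}
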